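# A generic variational principle with two parabolas, without reflexivity or the Kadec-Klee property

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Fabian and Revalski, the generic variational principle with one parabola holds exactly in reflexive spaces with Kadec-Klee norm. We show that this characterization collapses once a second parabola is allowed. Let $Y$ be any Banach space and $H$ a Hilbert space of sufficiently large dimension. We construct a norm on $Y\times H$, extending that of $Y$ and arbitrarily close to the $\ell_2$-sum norm, with the following property: every Lipschitz function, and every proper lower semicontinuous function bounded below, attains a strong minimum after the addition of two parabolas with prescribed coefficients and generic centres. Thus the principle with two parabolas puts no restriction on the subspaces of a space. The norm has to be chosen: for the $\ell_2$-sum norm itself the principle may fail for every finite number of parabolas.

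Mathematics Subject Classification: 46B20, 46B03, 49J52.

## 1. Introduction and main result

In 1978, Lau [L] showed that in a reflexive space with Kadec-Klee norm, a generic point has a nearest point in any given nonempty closed set. In 1980, Konjagin [K] showed that no other Banach space has this property; see also [BF]. In 1987, Borwein and Preiss [BP] found that, in every Banach space, a proper lower semicontinuous function bounded below attains its infimum after countably many suitable *parabolas* $c\|\cdot-u\|^2$ are added to it.

Fabian and Revalski [FR] connected these results. They proved that in a reflexive space with Kadec-Klee norm, one parabola with generic centre and coefficient makes the minimization problem well-posed. Conversely, both hypotheses on the space follow if, for each Lipschitz $f$, the function $f+\|\cdot-u\|^2$ attains its infimum for a dense set of $u$. Asking for a unique minimizer forces strict convexity as well [FR, Remark 2]. Fixed coefficients were then treated in [F] and [CF], and more general envelopes in [CJTZ].

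The paper [FR] ends with the suggestion that the principle might extend to non-reflexive spaces. Since its main theorem is a characterization, an extension must change the statement, and a natural small change is to allow two parabolas. In a Hilbert space this changes nothing, because a sum of two parabolas is a parabola plus a constant. One might therefore expect the characterization to persist. The following example shows that neither reflexivity, nor the Kadec-Klee property, nor strict convexity remains necessary.

Call $f:X\to(-\infty,+\infty]$ *admissible* if it is proper, lower semicontinuous, and bounded below by $a-b\|\cdot\|^p$ for some $a\in\mathbb R$, $b\ge0$ and $1\le p<2$. This covers both classes of functions in [FR, Theorem 1].

**Theorem 1.** *Let $(Y,|\cdot|)$ be a Banach space, let $(H,\|\cdot\|_2)$ be a Hilbert space whose dimension is infinite and at least the density of $Y$, and let $0<\varepsilon<1$. Then $X=Y\times H$ has a norm $\|\cdot\|$ with the following properties.*

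*(i) For all $y\in Y$ and $h\in H$ we have $\|(y,0)\|=|y|$ and*
$$|y|^2+\|h\|_2^2\le\|(y,h)\|^2\le(1+\varepsilon)\big(|y|^2+\|h\|_2^2\big).$$

*(ii) Let $n\ge2$, let $c_1,\dots,c_n>0$, and let $f$ be admissible on $X$. Then*
$$f+c_1\|\cdot-u_1\|^2+\dots+c_n\|\cdot-u_n\|^2$$
*attains a strong minimum for all $(u_1,\dots,u_n)$ in a residual subset of $X^n$.*

*(iii) If $\operatorname{dom}f\subset Y\times\{0\}$, then (ii) holds also for $n=1$.*

*(iv) If $|\cdot|$ is Fréchet smooth, then so is $\|\cdot\|$.*

The norm does not depend on $f$. This distinguishes Theorem 1 from results in which the norm is perturbed to suit the problem, such as [BZ], or in which the perturbation is generic in a whole space of functions, as in [DGZ]. We know of no earlier non-reflexive space in which a fixed finite number of parabolas with generic centres suffices.

All spaces are real. A norm is *Kadec-Klee* if weak and norm convergence of sequences agree on its unit sphere. A function $g$ attains a *strong minimum* at $x$ if $g(x)=\inf g$ and all minimizing sequences converge to $x$. An *$\eta$-minimizer* of $g$ is a point where $g\le\inf g+\eta$. We shall use two known facts.

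- A locally Lipschitz function on a Hilbert space is Fréchet subdifferentiable at a dense set of points [BP].
- An upper semicontinuous mapping from a Baire space into the nonempty compact subsets of a metric space is lower semicontinuous at a residual set of points (Fort [Fo]).

The idea of the proof is as follows. If two centres move in opposite directions along a basis vector of $H$, keeping their weighted mean fixed, then the Hilbertian part of the perturbation changes only by a constant. We build the norm so that such a move switches on a penalty for the distance to a finite-dimensional subspace of $Y$. The weight of the penalty is fixed first, and the subspace is chosen afterwards, to fit an approximate minimizer.

Several ingredients are borrowed. Distances to finite-dimensional subspaces come from Kadec's renorming, and our smooth substitute for the maximum is modelled on Kuiper's norm on $c_0$; see [DGZ1] for these techniques. Step 2 adapts Lau's argument in the form given in [BF]. A large Hilbertian summand was used by Jiménez Sevilla and Moreno [JM] to embed any Banach space into one with the Mazur intersection property.

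The penalties are provided by the following lemma.

**Lemma.** *Let $\Gamma$ be an infinite set of cardinality at least the density of $Y$. There are finite-dimensional subspaces $Y_\alpha\subset Y$ and squares of seminorms $Q_\alpha$ on $Y$, $\alpha\in\Gamma$, such that:*

*(a) $\frac12\operatorname{dist}(y,Y_\alpha)^2\le Q_\alpha(y)\le|y|^2$ for all $y\in Y$;*

*(b) for every finite $E\subset Y$ and $\delta>0$, infinitely many $\alpha$ satisfy $Q_\alpha<\delta$ on $E$;*

*(c) if $Q_\alpha$ is affine on a segment $[y,y']$, then $|y-y'|\le3\operatorname{dist}(y-y',Y_\alpha)$;*

*(d) if $|\cdot|$ is Fréchet smooth, then each $Q_\alpha$ is of class $C^1$.*

*Proof.* Take a dense set $D\subset Y$ of cardinality at most that of $\Gamma$. Let $\alpha\mapsto(E_\alpha,\nu_\alpha)$ map $\Gamma$ onto the set of pairs consisting of a finite subset of $D$ and a positive integer. Put $Y_\alpha=\operatorname{span}E_\alpha$. Choose a nonempty finite set $\Lambda_\alpha\subset B_{Y^*}$ such that $\max_{g\in\Lambda_\alpha}|g(y)|\ge\frac12|y|$ for $y\in Y_\alpha$, and define
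$$Q_\alpha(y)=\frac12\operatorname{dist}(y,Y_\alpha)^2+\frac1{2\nu_\alpha\,\#\Lambda_\alpha}\sum_{g\in\Lambda_\alpha}g(y)^2 .$$
Then (a) is clear. For (b), let $E_\alpha$ approximate $E$ and let $\nu_\alpha$ be any large integer.

In (c), every convex summand of $Q_\alpha$ is affine on $[y,y']$, so $g(y-y')=0$ for all $g\in\Lambda_\alpha$. Let $e\in Y_\alpha$ be nearest to $y-y'$, at distance $d$. Then $|g(e)|\le d$ for all $g\in\Lambda_\alpha$. Hence $|e|\le2d$ and $|y-y'|\le3d$.

For (d), fix $y$ and a nearest point $e\in Y_\alpha$. The continuous convex function $\operatorname{dist}(\cdot,Y_\alpha)^2$ lies below the Fréchet differentiable function $|\cdot-e|^2$ and agrees with it at $y$. So it is Fréchet differentiable at $y$. An everywhere Fréchet differentiable convex function is of class $C^1$. ∎

*Proof of Theorem 1.* The proof has six steps.

`Step 1.` We define the norm. Write $H=\ell_2(\mathbb N\times\Gamma)$, with $\Gamma$ as in the Lemma, and denote the unit vectors by $e_{k,\alpha}$. For $h\in H$ put $h^k=\sum_\alpha h_{k,\alpha}e_{k,\alpha}$.

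Let $\psi(t)=\big((2t-1)^+\big)^2$. Add one index $*$ to $\Gamma$, and for $a\in\ell_\infty(\Gamma\cup\{*\})$ put
$$\mu(a)=\inf\Big\{\lambda>0;\ \sum_\beta\psi(|a_\beta|/\lambda)\le1\Big\}.$$
This is a norm, nondecreasing in each $|a_\beta|$, and $\|a\|_\infty\le\mu(a)\le2\|a\|_\infty$. Moreover,
$$\mu(a)=|a_\beta|\quad\text{if}\quad|a_{\beta'}|\le\tfrac12|a_\beta|\ \text{ for all }\beta'\ne\beta.\tag{1}$$

For $k\in\mathbb N$ define $S_k(y,h)=\mu(a)$, where
$$a_*=\frac4k|y|^2,\qquad a_\alpha=h_{k,\alpha}^2+\frac1kQ_\alpha(y)\quad(\alpha\in\Gamma).\tag{2}$$
These entries are nonnegative, convex, even and 2-homogeneous functions of $(y,h)$. Hence so is $S_k$. By (1) and (a),
$$\frac4k|y|^2=S_k(y,0)\le S_k(y,h)\le8\big(|y|^2+\|h^k\|_2^2\big).\tag{3}$$
Put $\gamma_k=\varepsilon2^{-k-3}$ and $\sigma=4\sum_k\gamma_k/k$, so that $\sigma<\frac12$. Define
$$\|(y,h)\|^2=(1-\sigma)|y|^2+\|h\|_2^2+\sum_{k=1}^\infty\gamma_kS_k(y,h).\tag{4}$$
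The right side is convex, even and 2-homogeneous, so it is the square of a seminorm. Now (3) gives (i), and in particular $\|\cdot\|$ is a norm.

We record two properties of this norm. First, for $\rho\ne0$ consider the open convex set
$$V(k,\alpha,\rho)=\Big\{(y,h);\ \|h^k+\rho e_{k,\alpha}\|_2<\tfrac14|\rho|,\ \ |y|<\tfrac14\sqrt k\,|\rho|\Big\}.$$
On this set the entries (2) satisfy $a_\alpha>\frac9{16}\rho^2$, $a_*<\frac4{16}\rho^2$, and $a_\beta<\frac2{16}\rho^2$ for all other $\beta$. So (1) gives
$$S_k(y,h)=h_{k,\alpha}^2+\frac1kQ_\alpha(y)\quad\text{on }V(k,\alpha,\rho).\tag{5}$$

Second, if $h_j\to h$ weakly and $\|h_j-h\|_2\to s$, then for any $y_j\in Y$
$$\liminf_{j\to\infty}\big(\|(y_j,h_j)\|^2-\|(y_j,h)\|^2\big)\ge s^2.\tag{6}$$
Indeed, $\|h_j\|_2^2-\|h\|_2^2\to s^2$. Also
$$\tau_j:=\sup_{k,\alpha}\big(h_{k,\alpha}^2-(h_j)_{k,\alpha}^2\big)^+\longrightarrow0,$$
because $h_j\to h$ coordinatewise and only finitely many $|h_{k,\alpha}|$ exceed a given positive number. The properties of $\mu$ give $S_k(y_j,h)\le S_k(y_j,h_j)+2\tau_j$ for all $k$, and (6) follows.

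`Step 2.` We prove (ii) and (iii) together. Fix $n$, the coefficients $c_i$, and $f$ as in either statement. For $u=(u_1,\dots,u_n)\in X^n$ put
$$P_u=\sum_ic_i\|\cdot-u_i\|^2,\qquad F_u=f+P_u,\qquad m(u)=\inf F_u,$$
and let $M_u(\eta)$ be the set of $\eta$-minimizers of $F_u$. For $z\in X$ we write $u+z=(u_1+z,\dots,u_n+z)$.

Since $f$ is admissible, $m$ is finite, and the sets $M_u(1)$ lie in a common ball when $u$ runs through a bounded set. The function $(u,x)\mapsto P_u(x)$ is Lipschitz on bounded sets. It follows that $m$ is locally Lipschitz and that, for $0<\eta\le1$,
$$M_{u'}(\eta/2)\subset M_u(\eta)\quad\text{for all }u'\text{ close enough to }u.\tag{7}$$

Call $u$ *regular* if the function $w\mapsto m(u+(0,w))$ on $H$ is Fréchet subdifferentiable at $0$. Regular points are dense in $X^n$, by the first fact quoted above. We claim that *if $u$ is regular, then every minimizing sequence $x_j=(y_j,h_j)$ for $F_u$ has a subsequence along which $h_j$ converges in norm.*

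Passing to a subsequence, assume that $h_j\to h$ weakly and $\|h_j-h\|_2\to s$. Put $z_j=(0,h_j-h)$. For $0<t<1$, the convexity of $P_u$ gives
$$m(u+tz_j)\le f(x_j)+P_u(x_j-tz_j)\le F_u(x_j)-t\big(P_u(x_j)-P_u(x_j-z_j)\big).$$
Applying (6) to each parabola, we get
$$\limsup_j m(u+tz_j)\le m(u)-ts^2\sum_ic_i .$$
On the other hand, $(z_j)$ is bounded and weakly null, so regularity gives $\liminf_jm(u+tz_j)\ge m(u)-o(t)$ as $t\downarrow0$. Hence $s=0$, and the claim is proved.

`Step 3.` For $\delta>0$ let $O_\delta$ be the interior of the set of those $u\in X^n$ which satisfy the following two conditions.

(A) For some $\eta>0$, finitely many balls of radius $\delta$ cover $M_u(\eta)$.

(B) If $(y,h)$ and $(y',h')$ minimize $F_u$, and $P_u$ is affine on the segment joining them, then $|y-y'|\le\delta$.

In this step and the next we show that $O_\delta$ is dense. Put $r=\delta/6$, fix a regular $u$, and write $u_i=(v_i,w_i)$. Fix nonzero numbers $\rho_1,\dots,\rho_n$, as small as we wish, with $\sum_ic_i\rho_i=0$ if $n\ge2$. In both cases (ii) and (iii),
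$$\Big(\sum_ic_i\rho_i\Big)h=0\quad\text{for all }(y,h)\in\operatorname{dom}f.\tag{8}$$
Define $u^{k,\alpha}\in X^n$ by
$$u_i^{k,\alpha}=(v_i,\ w_i+\rho_ie_{k,\alpha}).$$
It suffices to find $k$ and $\alpha$ such that $u^{k,\alpha}\in O_\delta$. We choose $k$ first.

Put $\kappa_{k,\alpha}=\sum_ic_i\big(\rho_i^2+2\rho_i(w_i)_{k,\alpha}\big)$. By (8), for $(y,h)\in\operatorname{dom}f$,
$$\sum_ic_i\big((h-w_i)_{k,\alpha}-\rho_i\big)^2=\sum_ic_i(h-w_i)_{k,\alpha}^2+\kappa_{k,\alpha}.\tag{9}$$
Let
$$G_k=F_u-\gamma_k\sum_ic_iS_k(\cdot-u_i).$$
This function does not depend on $\alpha$. The functions $S_l$ with $l\ne k$ do not involve the coordinate $(k,\alpha)$. So (4) and (9) give
$$F_{u^{k,\alpha}}=G_k+\kappa_{k,\alpha}+\gamma_k\sum_ic_iS_k(\cdot-u_i^{k,\alpha}).\tag{10}$$

By (3), each of the three functions $F_u$, $G_k$ and $F_{u^{k,\alpha}}-\kappa_{k,\alpha}$ lies between $G_k$ and $G_k+C_0\gamma_k(1+\|\cdot\|^2)$, where $C_0$ does not depend on $k$ or $\alpha$. By (4) and (i), we also have $f+\frac14P_u\le G_k\le F_u$. So these functions are coercive uniformly in $k$ and $\alpha$, and they are uniformly bounded at any fixed point of $\operatorname{dom}f$. Therefore one ball $B$ contains all their 1-minimizers.

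On $B\cap\operatorname{dom}f$, any two of the three functions differ by at most $C\gamma_k$, with $C$ independent of $k$ and $\alpha$. Putting $Z_k=M_u\big((2C+1)\gamma_k\big)$, we conclude that
$$\text{every $\gamma_k$-minimizer of $G_k$, or of any $F_{u^{k,\alpha}}$, lies in $Z_k$.}\tag{11}$$

The sets $Z_k$ decrease, and any sequence $x_j\in Z_{k_j}$ with $k_j\to\infty$ is minimizing for $F_u$. We claim that, for all large $k$,
$$\text{finitely many balls of radius $r$ in $H$ cover }\{h;\ (y,h)\in Z_k\},\tag{12}$$
and that, for all $(y,h)\in Z_k$ and all $i$,
$$\|(h-w_i)^k\|_2\le\tfrac15|\rho_i|,\qquad|y-v_i|\le\tfrac15\sqrt k\,|\rho_i|.\tag{13}$$

If (12) failed for every $k$, we could choose $x_k\in Z_k$ inductively with $H$-components at mutual distances at least $r$. This contradicts Step 2. The first inequality in (13) also follows from Step 2, since $\|(h_j-w_i)^{k_j}\|_2\to0$ whenever $h_j$ converges in norm and $k_j\to\infty$. The second holds because $Z_k\subset B$ for large $k$.

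Fix such a $k$. By (13), $Z_k-u_i^{k,\alpha}\subset V(k,\alpha,\rho_i)$ for all $i$ and all $\alpha$. Hence (5), (9) and (10) yield
$$F_{u^{k,\alpha}}=G_k+(1+\gamma_k)\kappa_{k,\alpha}+D_\alpha\quad\text{on }Z_k,\tag{14}$$
where
$$D_\alpha(y,h)=\gamma_k\sum_ic_i\Big((h-w_i)_{k,\alpha}^2+\frac1kQ_\alpha(y-v_i)\Big).$$

`Step 4.` Now we choose $\alpha$. Take $0<\eta\le\gamma_k$ such that
$$3\eta\le\frac{\gamma_kc_1r^2}{2k},$$
and let $x_0=(y_0,h_0)$ be an $\eta$-minimizer of $G_k$. By (11), $x_0\in Z_k$. Only finitely many coordinates of the vectors $h_0-w_i$ exceed a given positive number in absolute value. So part (b) of the Lemma, applied to the points $y_0-v_i$, provides $\alpha$ with $D_\alpha(x_0)\le\eta$. Put $\bar u=u^{k,\alpha}$.

Let $x=(y,h)\in M_{\bar u}(\eta)$. Then $x\in Z_k$ by (11), and (14) gives
$$G_k(x)+D_\alpha(x)\le G_k(x_0)+D_\alpha(x_0)+\eta\le\inf G_k+3\eta .$$
Thus $D_\alpha(x)\le3\eta$. By (a) and the choice of $\eta$,
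$$\operatorname{dist}(y-v_1,Y_\alpha)\le r\quad\text{for all }(y,h)\in M_{\bar u}(\eta).\tag{15}$$

The set $M_{\bar u}(\eta)$ is bounded and $Y_\alpha$ is finite-dimensional. So finitely many balls of radius $2r$ cover the $Y$-components of $M_{\bar u}(\eta)$. By (12) and (i), finitely many balls of radius $4r<\delta$ cover $M_{\bar u}(\eta)$. By (7), every $u'$ close enough to $\bar u$ satisfies (A), and all minimizers of $F_{u'}$ lie in $M_{\bar u}(\eta)\subset Z_k$.

Since (13) has $\frac15$ in place of $\frac14$, we also have $Z_k-u_1'\subset V(k,\alpha,\rho_1)$ for all $u'$ close enough to $\bar u$. Fix such a $u'$. Suppose that $x=(y,h)$ and $x'=(y',h')$ minimize $F_{u'}$, and that $P_{u'}$ is affine on $[x,x']$. Then so is each convex summand of $P_{u'}$. In particular, $S_k$ is affine on $[x-u_1',x'-u_1']$.

This segment lies in the convex set $V(k,\alpha,\rho_1)$. By (5), $Q_\alpha$ is affine on a translate of $[y,y']$. Now (c) and (15) give
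$$|y-y'|\le3\operatorname{dist}(y-y',Y_\alpha)\le6r=\delta .$$
So $u'$ satisfies (B) too. Therefore $\bar u\in O_\delta$, and $O_\delta$ is dense.

`Step 5.` The set $\Omega=\bigcap_{l\in\mathbb N}O_{1/l}$ is a dense $G_\delta$ subset of $X^n$. Let $u\in\Omega$. By (A), each minimizing sequence for $F_u$ is totally bounded. It thus has a cluster point, which is a minimizer by lower semicontinuity. In particular, the set $K(u)$ of minimizers is nonempty and compact, and each open set containing $K(u)$ contains some $M_u(\eta)$ with $\eta>0$.

By (7), the mapping $K$ is upper semicontinuous on $\Omega$. By Fort's theorem, it is lower semicontinuous at the points of a set $\Omega'\subset\Omega$ which is residual in $X^n$. It remains to show that $K(u)$ is a singleton for $u\in\Omega'$.

Let $x,x'\in K(u)$, and put $z=x'-x$ and $P=P_u$. Take $0<t_j\le\frac12$ with $t_j\to0$, and choose $u^j\in\Omega$ within distance $t_j^2$ of $u+t_jz$. By lower semicontinuity there are $x_j\in K(u^j)$ with $x_j\to x$. Adding the inequalities $F_{u^j}(x_j)\le F_{u^j}(x')$ and $F_u(x')\le F_u(x_j)$, we obtain
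$$P(x')-P(x'-t_jz)\le P(x_j)-P(x_j-t_jz)+O(t_j^2).$$
By convexity,
$$P(x')-P(x'-t_jz)\ge2t_j\big(P(x')-P(x'-\tfrac z2)\big),$$
$$P(x_j)-P(x_j-t_jz)\le2t_j\big(P(x_j+\tfrac z2)-P(x_j)\big).$$
Dividing by $2t_j$ and letting $j\to\infty$, we get
$$P(x)+P(x')\le2P\Big(\frac{x+x'}2\Big).$$

So $P$ is affine on $[x,x']$. The summand $\|h\|_2^2$ in (4) then forces the $H$-components of $x$ and $x'$ to agree. Their $Y$-components agree because $u$ satisfies (B) for every $\delta=1/l$. Thus $x=x'$, and $F_u$ attains a strong minimum. This proves (ii) and (iii).

`Step 6.` Assume that $|\cdot|$ is Fréchet smooth, and fix $k$. By (d), each entry in (2) is a $C^1$ function of $x=(y,h)$. The mapping $x\mapsto a(x)\in\ell_\infty(\Gamma\cup\{*\})$ is continuous, since the seminorms $\sqrt{Q_\alpha}$ are dominated by $|\cdot|$.

Suppose that $A:=\|a(x)\|_\infty>0$. Since $Q_\alpha(y)/k\le A/4$, all entries of $a(x)$ outside some finite set $I$ are smaller than $A/3$. Near $x$ these entries stay below $\frac12\|a\|_\infty$, so they do not affect $\mu(a)$. Hence, near $x$, the value of $S_k$ is the unique solution $\lambda$ of
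$$\sum_{\beta\in I}\psi(a_\beta/\lambda)=1 .$$
At this solution the left side has negative derivative in $\lambda$. By the implicit function theorem, $S_k$ is of class $C^1$ near $x$. If $a(x)=0$, then $y=0$ and $h^k=0$, and (3) shows that $S_k$ has Fréchet derivative $0$ at $x$.

The convex functions $S_k$ are uniformly bounded, hence uniformly Lipschitz, on bounded sets. Since $\sum\gamma_k<\infty$, the sum (4) is Fréchet differentiable. This proves (iv). ∎

**Corollary 1.** *Every Banach space is isometric to a 1-complemented subspace of a Banach space which satisfies (ii).*

Indeed, the projection $(y,h)\mapsto(y,0)$ is contractive by (i). So a property that passes to closed subspaces follows from (ii) only if all Banach spaces have it. For example, take $Y=\ell_\infty(\Delta)$ with $\Delta$ uncountable. Then $X$ is not an Asplund space and fails the Radon-Nikodým property. It also has no equivalent Kadec-Klee norm and no equivalent strictly convex norm [DGZ1, Section II.7].

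**Corollary 2.** *A separable Banach space with a complemented subspace isomorphic to $\ell_2$ has an equivalent norm which satisfies (ii).*

This applies, for instance, to the compact operators and to the trace class operators on $\ell_2$.

## 2. Concluding remarks and results

Here we examine which features of Theorem 1 are necessary, and compare it with the results of Lau and of Borwein and Preiss.

**Remark 1.** (*The number two*) If $Y$ is not reflexive, or if its norm is not Kadec-Klee, then the same is true of $X$. By [FR, Theorem 1], statement (ii) then fails for $n=1$, even if we ask only for attainment at a dense set of centres. So two is exactly the number of generic parabolas that these spaces need.

**Remark 2.** (*The norm must be chosen*) In a space with the Radon-Nikodým property, it is easy to find *some* pair of good centres for any norm. By [FR, Theorem 2], the function $f+\|\cdot\|^2+x^*$ attains its infimum for residually many $x^*$. By Stegall's principle [S], one such $x^*$ attains its norm, and so is a subgradient of $\|\cdot\|^2$ at some point $z$. If $x$ is the corresponding minimizer, then $x$ also minimizes $f+\|\cdot\|^2+\|\cdot-(x-z)\|^2$.

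Genericity of the centres is a stronger requirement. The next result shows that we cannot take $\varepsilon=0$ in Theorem 1. It also shows that no finite number of parabolas lets us replace reflexivity by the Radon-Nikodým property in statement (iii) of [FR, Theorem 1].

**Proposition.** *Let $Y=\ell_1$ with the norm given by $|y|^2=\|y\|_1^2+\sum_jy_j^2$. Equip $X=Y\times\ell_2$ with the $\ell_2$-sum norm, and let $f(y,h)=-\sum_jy_j$. Then $X$ has the Radon-Nikodým property, and its norm is strictly convex and Kadec-Klee. Nevertheless, for all $n\ge1$ and $c_1,\dots,c_n>0$ there is $\delta>0$ such that $f+\sum_ic_i\|\cdot-u_i\|^2$ does not attain its infimum whenever all $\|u_i\|<\delta$.*

*Proof.* The space is isomorphic to a separable dual, and its norm is clearly strictly convex. The Kadec-Klee property follows from the Schur property of $\ell_1$ and the Kadec-Klee property of $\ell_2$.

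Write $u_i=(v_i,w_i)$. The problem splits, so it is enough to show that
$$g(y)=-\sum_jy_j+\sum_ic_i|y-v_i|^2$$
has no minimizer. Suppose that $y$ is one, and that $d:=|y_j|-\max_i|(v_i)_j|>0$ for some $j$. Choose $l\ne j$ with $|(y-v_i)_l|<d/2$ for all $i$, and take $0<t<d/2$. Move $y_j$ towards $0$ by $t$, and increase $y_l$ by $t$.

This does not decrease the sum of the coordinates, and it increases none of the numbers $\|y-v_i\|_1$. The sum of the squared coordinates of $y-v_i$ changes by at most $-2td+td+2t^2<0$. So $g$ decreases, a contradiction.

Hence $|y_j|\le\max_i|(v_i)_j|$ for all $j$, and therefore $g(y)\ge-\|y\|_1\ge-n\delta$. But with $c=\sum_ic_i$ we have
$$g\Big(\frac{e_1}{4c}\Big)\le-\frac1{4c}+2c\Big(\frac1{4c}+\delta\Big)^2 .$$
The right side tends to $-1/(8c)$ as $\delta\downarrow0$, so it is less than $-n\delta$ for small $\delta$. This contradicts the minimality of $y$. ∎

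**Remark 3.** (*Comparison with Lau's theorem*) Let $X$ be as in Theorem 1, and apply the theorem to indicator functions. By (ii), for every nonempty closed $C\subset X$ and a generic pair $(u_1,u_2)$, exactly one point of $C$ minimizes $\|\cdot-u_1\|^2+\|\cdot-u_2\|^2$.

By (iii), for every nonempty closed $C\subset Y$, a generic point of $X$ has a unique nearest point in $C$, and all minimizing sequences converge to it. Thus the conclusion of Lau's theorem holds for all closed subsets of an arbitrary Banach space, provided that the points to be approximated are taken from one suitable larger space.

**Remark 4.** (*Comparison with the Borwein-Preiss principle*) In the spaces of Theorem 1, two terms can replace the series of [BP], and the minimizer can still be localized. Let $f$ be proper, lower semicontinuous and bounded below, let $f(x_0)<\inf f+\delta$, and let $\lambda>0$. Choose $\delta'<\delta$ with $f(x_0)<\inf f+\delta'$. By (ii), there are $u_1,u_2$ arbitrarily close to $x_0$ such that
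$$f+\frac\delta{2\lambda^2}\big(\|\cdot-u_1\|^2+\|\cdot-u_2\|^2\big)$$
attains a strong minimum at some point $x$, with value less than $\inf f+\delta'$. Then $f(x)<\inf f+\delta$ and $\min_i\|x-u_i\|<\lambda\sqrt{\delta'/\delta}$. So $\|x-x_0\|<\lambda$ if the centres are close enough to $x_0$. By (iv), the perturbation is Fréchet smooth whenever the norm of $Y$ is.

**Remark 5.** The Hilbertian summand enters the proof through (6), the density of regular points, and the identity (9). We do not know whether some such summand is necessary. In particular, we do not know whether $c_0$ or $\ell_1$ has an equivalent norm which satisfies (ii).
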